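# Active Learning on a Budget: A Short Proof of the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hacohen, Dekel and Weinshall (2022) showed that in a mixture of two learners, the region worth over-sampling depends on the budget: it is the easy region when labels are few, and the hard region when they are many. We prove their theorem in one paragraph, with a single integration and no lemmas. If the transition failed, the error could not decay faster than $1/x$, contrary to assumption. The argument uses only one of the limits assumed in the original statement, and it extends to errors that decay like any power of the budget. It also removes an assumption from the companion theorem on the uniqueness of the transition.

## 1 Introduction

An active learner chooses which examples to label. Experiments indicate that the best choice depends on the *budget*, the total number of labels. Typical examples help most when the budget is low, and uncertain ones when it is high.

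Hacohen, Dekel and Weinshall (2022), henceforth HDW, explain this with a mixture of two learners, one for an easy region and one for a hard region. They call an error score *undulating* if it favors the easy region at all sufficiently low budgets and the hard region at all sufficiently high ones. Their main theorem (HDW, Thm. 2) states that, when certain limits exist, an error score that decays faster than every power is undulating. Their conclusions about specific learners are derived from this theorem.

The only earlier proof we know is the original one (see App. A for related work). It uses three lemmas. At high budgets it moves from $-\log E$ to its derivative by L'Hôpital's rule, then to the ratio $E(x)/E(ax)$ by the mean value theorem, and then to $E'(x)/E'(ax)$ by L'Hôpital's rule again.

We argue in the opposite direction. A failure of the theorem gives an inequality between derivatives, and such an inequality can simply be integrated. In Section 2 we present this proof and its consequences. In Section 3 we examine the assumptions that remain.

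### Summary of Contribution

i. A proof of the phase transition theorem, at full strength, by one integration.

ii. An extension to polynomially decaying errors, assuming a single limit.

iii. A single-transition theorem that does not assume undulation.

iv. A short derivation of the exponential error bound used for linear classifiers.

## 2 Theoretical Analysis

We recall the model in §2.1 and the threshold test in §2.2. The main theorem is proved in §2.3 and applied to linear classifiers in §2.4. Theorems are numbered as in HDW.

### 2.1 The Mixture Model

The data domain is split into regions $R_1$ and $R_2$, of probabilities $p$ and $1-p$, and each region has its own learner. The *error score* of a learner is its generalization error, averaged over training samples of a given size. With $m_1$ and $m_2$ examples, the two scores are assumed to be $E(m_1)$ and $E(\alpha m_2)$, for one function $E$ and a constant $\alpha>0$. The mixture therefore has error

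$$pE(m_1)+(1-p)E(\alpha m_2). \tag{1}$$

Region $R_1$ is called *easier* than $R_2$, written $R_1\prec R_2$, if $\alpha<\frac{p}{1-p}$. We assume this throughout, and treat sample sizes as real numbers.

**Definition 1 (Proper error score).** A function $E:[0,\infty)\to(0,\infty)$ is *proper* if it is twice differentiable, $E'<0$ on $[0,\infty)$, and $E(x)\to0$ as $x\to\infty$.

For a proper $E$, put

$$a=\frac{\alpha(1-p)}{p}\in(0,1),\qquad r(x)=\frac{E'(x)}{E'(ax)}.$$

Then $r(pm)=E'(pm)/E'(\alpha(1-p)m)$ is the ratio studied by HDW.

### 2.2 Choosing the Sampling Strategy

A strategy with budget $m>0$ and bias $\Delta$ takes $m_1=pm+\Delta$ and $m_2=(1-p)m-\Delta$.

**Theorem 1 (Threshold test).** *Let $E$ be proper. If $r(pm)>a$, every sufficiently small bias toward $R_1$ lowers the error. If $r(pm)<a$, every sufficiently small bias toward $R_2$ lowers it.*

*Proof.* The derivative of (1) with respect to $\Delta$ at $0$ is $pE'(apm)\,\big(r(pm)-a\big)$, and $E'<0$. ∎

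### 2.3 Analysis of Error Scores

**Definition 2 (Undulating).** $E$ is *undulating* if there are $z_1,z_2>0$ such that $r(pm)>a$ for $0\le m<z_1$ and $r(pm)<a$ for $m>z_2$. It is *single-phase (SP) undulating* if one can take $z_1=z_2$.

#### 2.3.1 Undulating Error Scores

The following is the main theorem, with its original assumptions. Limits may be finite or infinite.

**Theorem 2 (Undulating error score).** *Suppose that:*

*(i) $E$ is proper;*

*(ii) for every $b\in(0,1)$, the ratios $\frac{E'(x)}{E(x)}$, $\frac{E(x)}{E(bx)}$ and $\frac{E'(x)}{E'(bx)}$ have limits as $x\to\infty$;*

*(iii) $-\log E(x)\in\omega(\log x)$.*

*Then $E$ is undulating.*

*Proof.* Since $r$ is continuous and $r(0)=1>a$, we have $r>a$ near $0$. It remains to show that $L=\lim_{x\to\infty}r(x)$, which exists by (ii), is less than $a$. If not, then $L>a^2$, so for some $z>0$,

$$-E'(t)\ \ge\ -a^2E'(at)\qquad\text{for all } t\ge z.$$

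Integrating over $[x,\infty)$ and using $E\to0$ gives $E(x)\ge aE(ax)$, that is,

$$xE(x)\ \ge\ ax\,E(ax)\qquad\text{for all } x\ge z.$$

Thus the positive quantity $xE(x)$ never decreases along the sequence $z,\ z/a,\ z/a^2,\dots$ But (iii) gives $E(x)\le x^{-2}$ for large $x$, so $xE(x)\to0$, a contradiction. ∎

The proof used only one limit from (ii), and only the consequence $xE(x)\to0$ of (iii). Any positive power of $x$ serves equally well.

**Corollary 1 (Polynomial error as a bound).** *Let $E$ be proper. Suppose that $L=\lim_{x\to\infty}r(x)$ exists, and that $x^sE(x)\to0$ for some $s>0$. Then $L\le a^{1+s}<a$, and $E$ is undulating.*

*Proof.* If $L>a^{1+s}$, then $-E'(t)\ge-a^{1+s}E'(at)$ for all $t$ beyond some $z>0$. Integration gives $x^sE(x)\ge(ax)^sE(ax)$ for $x\ge z$. Hence $x^sE(x)$ cannot tend to $0$ along $z/a^n$, a contradiction. Low budgets are handled as before. ∎

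Under (iii), every $s>0$ is allowed, so $L=0$. This recovers the limit computed in the original proof. The corollary also covers any bound $E(x)\le ke^{-\nu x}$ with $k,\nu>0$, and so contains Cor. 1 of HDW.

#### 2.3.2 SP-Undulating Error Scores

HDW show that an undulating score has a single transition if it meets one of two shape conditions. The integration above shows that undulation need not be assumed. The proof is in App. B.

**Theorem 3 (SP-undulating error score).** *A proper $E$ is SP-undulating if either of the following holds:*

*(a) $-xE''(x)/E'(x)$ is strictly increasing on $(0,\infty)$;*

*(b) $-E'$ is strictly decreasing and log-concave.*

In (a), monotonicity is taken to be strict, as it is in the proof given by HDW.

**Example: exponential and power laws.** For $E(x)=ke^{-\nu x}$, the function in (a) is $\nu x$. For $E(x)=(1+x)^{-\gamma}$ with $\gamma>0$, it is $(1+\gamma)x/(1+x)$. Both scores are therefore SP-undulating, although the second violates assumption (iii) of Thm. 2.

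### 2.4 Mixture of Two Linear Classifiers

Fix one region, with examples $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$. Let $\Sigma=\mathbb E[\mathbf x\mathbf x^\top]$ and $\mu=\mathbb E[y\mathbf x]$. Given $m$ i.i.d. examples, the learner returns a minimizer $\hat{\mathbf w}$ of the empirical square loss and predicts the sign of $\hat{\mathbf w}^\top\mathbf x$.

We state the error bound in the sense in which HDW's proof treats it. The margin is that of the population least-squares solution, and the error is averaged over the training sample. Their condition on the eigenvalues of the sample matrix is not needed. Both theorems below are proved in App. C.

**Theorem 4 (Error of a linear classifier).** *Suppose that $\Sigma$ is invertible, and put $\mathbf w=\Sigma^{-1}\mu$. Suppose that, almost surely, $\|\mathbf x\|\le\beta$ and $y\,\mathbf w^\top\mathbf x\ge\delta>0$. Then there are $k,\nu>0$ such that, for every $m$, the expected 0-1 loss of $\hat{\mathbf w}$ is at most $ke^{-\nu m}$.*

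**Theorem 5 (Undulating linear mixture).** *In the model of §2.1, let both learners be as in Thm. 4. If $E$ is proper and $\lim_{x\to\infty}r(x)$ exists, then $E$ is undulating.*

## 3 Ablation of the Assumptions

### 3.1 The Rate of Decay

Suppose that $E$ is proper and $L$ exists. Then the decay condition of Cor. 1 is equivalent to $L<a$. One direction is the corollary itself. For the other, choose $\gamma>0$ with $L<a^{1+\gamma}$. Integrating the reversed inequality gives $x^\gamma E(x)\le(ax)^\gamma E(ax)$ for all $x$ beyond some $z>0$. On $[z,\infty)$, the function $x^\gamma E(x)$ is therefore bounded by its maximum on $[az,z]$. Hence $x^sE(x)\to0$ for $0<s<\gamma$.

### 3.2 The Remaining Limit

The existence of $L$ cannot simply be dropped, even under an exponential bound. Take $p=1/2$ and $\alpha=2/3$, so that $a=2/3$, and let

$$E(x)=\int_x^\infty\big(e^{-t}\sin^2(\pi t)+e^{-2t}\big)\,dt.$$

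This score is proper, and $E(x)\le2e^{-x}$. At $x=3n+\frac32$ we have $\sin^2(\pi x)=1$ and $\sin(\pi ax)=0$. Thus $r(x)\ge e^{-x}/e^{-4x/3}>1>a$ at arbitrarily large $x$, and $E$ is not undulating.

## 4 Summary and Discussion

The two budget regimes each have a short explanation. At low budgets the easy region wins because $r(0)=1$. At high budgets the hard region wins because a ratio $r$ that stays above $a^2$ prevents $xE(x)$ from tending to zero. Super-polynomial decay is not essential, so the model predicts the same transition for power-law learning curves.

The direction of the argument also avoids a problematic step. Lemma 3 of HDW infers $xg'(x)\to\infty$ from $g(x)/\log x\to\infty$ and the existence of $\lim g'$, where $g=-\log E$. As stated, this fails for $g(x)=\sqrt{1+x}+\sin\sqrt{1+x}$, whose derivative tends to zero and vanishes at arbitrarily large points. Our proof never estimates $g'$, and it shows that their theorem holds as stated.

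## References

- J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers under the margin condition. arXiv:math/0507180, 2005.
- N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
- M. Cadena. Revisiting extensions of regularly varying functions. arXiv:1502.06488, 2015.
- V. P. Ermakov. *A new criterion for convergence and divergence of infinite series of constant sign* (in Russian). Kiev, 1872.
- G. Hacohen, A. Dekel and D. Weinshall. Active learning on a budget: Opposite strategies suit high and low budgets. ICML, 2022. arXiv:2202.02794.
- G. Hacohen and D. Weinshall. How to select which active learning strategy is best suited for your specific problem and budget. NeurIPS, 2023. arXiv:2306.03543.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
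- J. Machnio, M. Nielsen and M. Mehdipour Ghazi. A mechanism-driven theory of phase transitions in active learning. arXiv:2607.00144, 2026.
- L. Pillaud-Vivien, A. Rudi and F. Bach. Exponential convergence of testing error for stochastic gradient methods. arXiv:1712.04755, 2017.
- E. Rolf, T. Worledge, B. Recht and M. I. Jordan. Representation matters: Assessing the importance of subgroup allocations in training data. arXiv:2103.03399, 2021.

# Appendix

## A Related Work

### A.1 Budget-Dependent Sampling

The model, its definitions and the original forms of Thms. 1–5 are due to HDW. Hacohen and Weinshall (2023) adopt the model and differentiate (1) to find an optimal mixed strategy. Our proof of Thm. 1 is that same computation. Machnio et al. (2026) study a different notion of transition, namely a change in the dominant term of a generalization bound. Rolf et al. (2021) compute optimal allocations among groups whose errors follow power laws with a common exponent. In their model the optimum does not depend on the budget.

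### A.2 Ratio Tests and Regular Variation

The technique behind our proof is classical. Comparing an integrand with its image under a change of variable, and then integrating, is the idea of Ermakov's (1872) convergence test. That bounds on $f(x)/f(ax)$ yield power bounds on $f$ is basic to O-regular variation (Bingham et al., 1987, Ch. 2). In particular, an O-regularly varying function cannot decay faster than every power (see Cadena, 2015, Prop. 5). Our contribution is to apply this idea directly to the threshold test. None of these results is invoked in the proof.

### A.3 Exponential Rates Under a Margin

An estimate that is uniformly close to a predictor with a margin has the same sign as that predictor. This is a standard route to exponential rates (Audibert and Tsybakov, 2005; Pillaud-Vivien et al., 2017, Lemma 1), and HDW follow it too. App. C keeps this step, and uses continuity in place of their pseudo-inverse identity and matrix Bernstein inequality.

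## B SP-Undulating Error Score: Proof

The first two steps below are those of HDW, written in logarithmic form. The third replaces their assumption that $E$ is undulating.

*Proof of Theorem 3.* Let $h(x)=-xE''(x)/E'(x)$.

First, (b) implies (a). Under (b), $\ell=\log(-E')$ is concave and strictly decreasing. So $-\ell'$ is nondecreasing, and $-\ell'(x)\ge(\ell(0)-\ell(x))/x>0$ for $x>0$. Hence $h(x)=-x\ell'(x)$ is strictly increasing.

Second, under (a),

$$x\,(\log r)'(x)=h(ax)-h(x)<0\qquad\text{for } x>0,$$

so $r$ decreases strictly from $r(0)=1>a$.

Third, $r$ takes a value below $a$. Otherwise $-E'(t)\ge-aE'(at)$ for all $t$, and integrating over $[1,\infty)$ gives $E(1)\ge E(a)$. This is impossible, since $a<1$ and $E$ is strictly decreasing.

Therefore $r$ crosses $a$ at exactly one point $x_0>0$, and we take $z_1=z_2=x_0/p$. ∎

## C Mixture of Two Linear Classifiers: Proofs

We use Hoeffding's (1963) inequality: the average of $m$ i.i.d. variables in $[-B,B]$ differs from its mean by at least $\varepsilon$ with probability at most $2e^{-m\varepsilon^2/(2B^2)}$.

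*Proof of Theorem 4.* Let $\hat\Sigma$ and $\hat\mu$ be the sample averages of $\mathbf x\mathbf x^\top$ and $y\mathbf x$. Whenever $\hat\Sigma$ is invertible, $\hat{\mathbf w}=\hat\Sigma^{-1}\hat\mu$.

The map $(S,u)\mapsto S^{-1}u$ is defined and continuous near $(\Sigma,\mu)$. So there is an $\varepsilon>0$, independent of $m$, such that $\|\hat{\mathbf w}-\mathbf w\|<\delta/\beta$ whenever every entry of $(\hat\Sigma,\hat\mu)$ is within $\varepsilon$ of its mean. In that event, almost every test point satisfies

$$y\,\hat{\mathbf w}^\top\mathbf x\ \ge\ \delta-\beta\|\hat{\mathbf w}-\mathbf w\|\ >\ 0,$$

and the 0-1 loss is zero.

Each of the $d^2+d$ entries is an average of i.i.d. variables bounded in absolute value by $B=\max(\beta,\beta^2)$. By Hoeffding's inequality and a union bound, the expected loss is at most $2(d^2+d)\,e^{-m\varepsilon^2/(2B^2)}$. ∎

*Proof of Theorem 5.* At integers, $E$ is the error score of the learner on $R_1$. By monotonicity and Thm. 4, $E(x)\le E(\lfloor x\rfloor)\le ke^{\nu}e^{-\nu x}$ for $x\ge1$. Hence $xE(x)\to0$, and Cor. 1 applies. ∎
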